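# A CUBE-ROOT LAW FOR THE MULTIDIMENSIONAL KNAPSACK PROBLEM WITH BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

For zero-one knapsack problems with a fixed number of constraints, uniform $[0,1]$ coefficients and capacities proportional to $n$, the linear and integer optima typically differ in $O(\log n)$ variables, and branch-and-bound takes polynomial time. We determine what remains of these results when the items are only assumed independent, with densities at most $\phi$ on the unit cube. With high probability, and for all capacities at once, the optima differ in $O((\phi n)^{1/3})$ variables, and best-bound branch-and-bound, branching on variables, generates $\exp O((\phi n)^{1/3})$ nodes. Both bounds are best possible when $\phi\le n^2$ is bounded away from 1. For a suitable capacity they are already attained by one constraint with profits uniform on $[0,1]$ and weights uniform on $[\alpha,1]$, for any fixed $0<\alpha<1$.

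## 1. Introduction.

We study the integer program IP:

$$\text{(1.1)}\qquad \text{Maximise } p\cdot x\quad\text{subject to}\quad Wx\le b,\quad x\in\{0,1\}^n .$$

The matrix $W$ has columns $w_1,\dots,w_n$ and a fixed number $m$ of rows, and the capacities $b_1,\dots,b_m$ are positive. LP is the relaxation to $x\in[0,1]^n$, and $v_{\rm IP},v_{\rm LP}$ are the two optimal values. MAXCH is the largest number of coordinates in which an optimum of IP and an optimum of LP can differ.

Our only assumption on the data is:

(1.2) The points $X_j=(w_j,p_j)\in[0,1]^{m+1}$ are independent, and each has a density bounded by $\phi$.

The densities may differ from item to item and may depend on $n$, as may $\phi$. The coordinates of an item may be dependent. Thus (1.2) includes the bounded-density model of smoothed analysis in which every coefficient is perturbed. Throughout, we write

$$k=(\phi n)^{1/3}.$$

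Dyer and Frieze [7] treated the uniform case $\phi=1$ with $b_i=\beta_in$, $0<\beta_i<1/2$, extending the work of Lueker [14] and of Goldberg and Marchetti-Spaccamela [11] on one constraint. They showed that the expected gap $v_{\rm LP}-v_{\rm IP}$ is $O(\log^2n/n)$. They also showed that, with probability as close to 1 as desired, $\mathrm{MAXCH}=O(\log n)$ and a search around the LP optimum solves IP in polynomial time. Dey, Dubey and Molinaro [6] proved that ordinary branch-and-bound can replace this search. Borst, Dadush, Huiberts and Tiwari [3] and Borst, Dadush and Mikulincer [4] obtained similar gap and tree bounds for Gaussian data, for centred logconcave constraint columns, and for some discrete distributions.

All of these arguments depend on a small gap. For logconcave columns with identity covariance, [3] bounds the tree by $n^{O(m)}e^{2\sqrt{2nG}}$ when the gap is at most $G$. We shall see that under (1.2) the gap can be a constant, even for logconcave items, and this formula then gives only $\exp O(\sqrt n)$. In the other direction, the classical hard instances of Jeroslow [12] and Chvátal [5] have no joint density of weight and profit. Deterministic proximity bounds such as [8] depend on the size of integer coefficients and do not apply here. We know of no earlier determination of the order of MAXCH, or of the logarithm of the tree size, under (1.2).

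In place of the gap we bound an entropy. Let $h(t)=-t\log t-(1-t)\log(1-t)$ and $H(x)=\sum_jh(x_j)$, and let

$$P(b)=\{x\in[0,1]^n:\ Wx\le b,\ p\cdot x\ge v_{\rm IP}\}.$$

This is the set of fractional solutions that are at least as good as the integer optimum. In all four theorems $n$ is sufficiently large.

**THEOREM 1.1.** *Assume (1.2). There is $a_1=a_1(m)$ such that, with probability at least $1-\exp(-n^{1/4})$,*

$$H(x)\le a_1k\qquad\text{for all } b>0\text{ and all }x\in P(b).$$

By a *branch-and-bound tree* we mean a binary tree in which each internal node splits on a free variable, $x_j=0$ or $x_j=1$, and the relaxation at each leaf is infeasible or has value at most $v_{\rm IP}$. Cutting planes and general disjunctions are not considered. The tree is *economical* if the relaxation at every internal node has value at least $v_{\rm IP}$. The best-bound rule produces an economical tree however the branching variables are chosen [6, Lemma 1].

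**THEOREM 1.2.** *Assume (1.2). There is $a_2=a_2(m)$ such that, with probability at least $1-\exp(-n^{1/4})$, the following hold for all $b>0$:*

(a) $\mathrm{MAXCH}\le a_2k$;

(b) *every economical branch-and-bound tree has at most $e^{a_2k}$ nodes.*

Uniform distributions on rectangles show that neither bound can be improved.

**THEOREM 1.3.** *Fix $0<\alpha<1$. Let $m=1$ and $1/n\le\lambda\le1$. Let the weights be uniform on $[\alpha,\alpha+(1-\alpha)\lambda]$ and the profits uniform on $[1-\lambda,1]$, all independent, so that $\phi=1/((1-\alpha)\lambda^2)$. There are $a_3=a_3(\alpha)>0$ and a nonrandom capacity $b$ of order $k$ such that, with probability at least $1-e^{-a_3k}$,*

$$v_{\rm LP}-v_{\rm IP}\ge1/8,\qquad \mathrm{MAXCH}\ge a_3k,$$

*and every branch-and-bound tree has at least $e^{a_3k}$ nodes.*

Given $\phi_0>1$, the choice $\alpha=1-1/\phi_0$ covers all $\phi\in[\phi_0,n^2]$. Adding rows of uniform $[0,1]$ weights with capacity $n$ changes neither $\phi$ nor the feasible set. Theorem 1.2 is therefore sharp in both $n$ and $\phi$ for every $m$, and so is Theorem 1.1, which implies it. In particular, the exponent $1/3$ does not depend on the number of constraints.

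When $\lambda=1$, the distribution differs from that of [7] only by the removal of the weights below $\alpha$. Dynamic programming solves these instances in expected polynomial time, by Beier and Vöcking [2]. The example thus separates the two classical methods for the knapsack problem.

The capacity in Theorem 1.3 is of order $n^{1/3}$ when $\lambda=1$. The same behaviour also occurs with a capacity of the kind used in [7].

**THEOREM 1.4.** *There are a bounded density on $[0,1]^2$, not depending on $n$, and a constant $a_4>0$ with the following property. If $m=1$, $b=n/8$, and the items are drawn independently from this density, then with probability at least $a_4$,*

$$v_{\rm LP}-v_{\rm IP}\ge1/32,\qquad \mathrm{MAXCH}\ge a_4n^{1/3},$$

*and every branch-and-bound tree has at least $\exp(a_4n^{1/3})$ nodes.*

From [7] we take the plan of repairing a rounded solution with a subset sum of items lying in a thin slab. We apply it to a point of maximum entropy instead of an LP optimum. Such points were used to count integer points by Barvinok and Hartigan [1]. We also need a subset sum lemma for arbitrary bounded densities, with the correct dependence on the bound. This is Lemma 3.1, and it is the source of the exponent $1/3$.

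## 2. Preliminaries.

Let $d=m+1$. We write $\|\cdot\|$ for the maximum norm and Vol for Lebesgue measure. Except in §5, implied constants depend only on $d$. Tail estimates for sums of independent indicators are the usual Chernoff bounds.

A nonempty polytope cut from $[0,1]^n$ by $r$ linear constraints has at most $r$ fractional coordinates at each vertex. Rounding down an optimal vertex of LP therefore gives

$$\text{(2.1)}\qquad v_{\rm LP}-v_{\rm IP}\le m.$$

With probability 1, any $d$ of the $X_j$ are linearly independent. A variable that is fractional in an optimum of LP has reduced cost zero, and the points with reduced cost zero lie on a hyperplane through the origin. Hence, with probability 1:

(2.2) For every $b$, every optimum of LP has at most $m$ fractional coordinates.

Let $\chi=(-1,\dots,-1,1)\in R^d$. Moving $\sum_jx_jX_j$ in the direction $\chi$ reduces every weight and increases the profit.

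**LEMMA 2.1.** *Let $b>0$ and $\epsilon>0$. There are a feasible solution $\bar x$ of LP and a vector $\bar\theta\in R^d$ such that*

(a) $p\cdot\bar x\ge v_{\rm IP}-\epsilon$;

(b) *$\bar x_j=1/(1+e^{-\bar\theta\cdot X_j})$ for all $j$;*

(c) *$\bar\theta_1,\dots,\bar\theta_m\le0$ and $\bar\theta_d\ge k$;*

(d) *$H(x)\le H(\bar x)+mk$ for all $x\in P(b)$.*

PROOF. Let $\bar x$ maximise $H(x)+k\,p\cdot x$ over the feasible solutions of LP that satisfy (a). This convex set meets $(0,1)^n$: move an integer optimum slightly towards a small positive multiple of $(1,\dots,1)$. Since $h$ has infinite slope at 0 and 1, it follows that $\bar x\in(0,1)^n$. The Kuhn–Tucker conditions give $u\in R^m_+$ and $u_0\ge0$ with

$$\log\frac{\bar x_j}{1-\bar x_j}=(k+u_0)p_j-u\cdot w_j .$$

So (b) and (c) hold with $\bar\theta=(-u,k+u_0)$. For $x\in P(b)$ we have $H(x)\le H(\bar x)+k(p\cdot\bar x-p\cdot x)$, and (d) follows from (2.1). ∎

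## 3. Proof of Theorem 1.1.

If $\phi>n^2$ then $H(x)\le n\le k$, so we assume $\phi\le n^2$.

The argument runs as follows. If $H(\bar x)$ is large, then many points $X_j$ lie in a thin slab about the hyperplane orthogonal to $\bar\theta$, and their variables are bounded away from 0 and 1. The subset sums of these points fill a cube very finely. This lets us round $\bar x$ while moving in the direction $\chi$, which produces an integer solution of value greater than $v_{\rm IP}$.

For $0<\eta\le1$, call a finite family of vectors in $R^d$ *$\eta$-covering* if there is a translate of $[-5d,5d]^d$ each of whose points is within distance $\eta$ of a subset sum of the family.

**LEMMA 3.1.** *There is $C_0=C_0(d)$ with the following property. Let $Y_1,\dots,Y_s$ be independent random vectors in $[-1,1]^d$ with densities at most $M$, where $M\ge1$. If*

$$s\ge C_0\,(M+\log(1/\eta)),$$

*then $Y_1,\dots,Y_s$ are $\eta$-covering with probability at least $1-e^{-s/100}$.*

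The proof is in the Appendix. The lemma plays the part of Lemma 3.4 of [7] and of its successors in [3] and [4].

Both terms in the bound are needed. Comparing volumes shows that $2^s(2\eta)^d\ge1$ is necessary. If the first coordinates are uniform on $[1-1/M,1]$ and $s\le M/4$, then every subset sum has its first coordinate within $1/4$ of an integer, so the family is not $\eta$-covering for any $\eta<1/4$.

Lemma 3.1 does not locate the cube. The next lemma shows that its position is immaterial when there are enough covering families to choose from.

**LEMMA 3.2.** *Let $Y_j\in[-1,1]^d$ and $x_j\in[q,1-q]$ for $j\in J$, where $0<q\le1/2$. Suppose $J$ contains at least $2d/q$ disjoint blocks, each indexing an $\eta$-covering family. Then for every $y$ with $\|y\|\le3d$ there is $z\in\{0,1\}^J$ such that*

$$\Big\|\sum_{j\in J}(z_j-x_j)Y_j-y\Big\|\le\eta .$$

PROOF. A covering family spans $R^d$, so $N(\xi)=\sum_{j\in J}|\xi\cdot Y_j|$ is a norm. Choose $\xi_1,\dots,\xi_d$ in its unit ball with determinant of largest modulus (an Auerbach basis). By Cramer's rule, the coordinates of any $\xi$ in this basis have modulus at most $N(\xi)$. Thus

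$$|\xi\cdot Y_j|\le\mu_jN(\xi),\qquad\text{where }\ \mu_j=\sum_{i=1}^d|\xi_i\cdot Y_j|\ \text{ and }\ \sum_{j\in J}\mu_j\le d.$$

Some block $I$ has $\sum_{j\in I}\mu_j\le q/2$. For this block and every $\xi$ we have $\sum_{j\in I}|\xi\cdot Y_j|\le qN(\xi)/2$, and hence

$$\sum_{j\in I}|\xi\cdot Y_j|\le q\sum_{j\in J\setminus I}|\xi\cdot Y_j| .$$

The two sides are support functions, so

$$\text{(3.1)}\qquad\Big\{\sum_{j\in I}t_jY_j:|t_j|\le1\Big\}\subseteq\Big\{\sum_{j\in J\setminus I}t_jY_j:|t_j|\le q\Big\}.$$

Let $c$ be a subset sum of the block $I$ lying within $\eta$ of the centre of its cube. The vector $\sum_{j\in I}x_jY_j-c$ belongs to the left side of (3.1). Hence there is $x'\in[0,1]^{J\setminus I}$ with

$$c+\sum_{j\in J\setminus I}x'_jY_j=\sum_{j\in J}x_jY_j .$$

We may take $x'$ to have at most $d$ fractional coordinates. Put $z_j=\lfloor x'_j\rfloor$ for $j\in J\setminus I$. It remains to choose $z_j$, $j\in I$, so that $\sum_{j\in I}z_jY_j$ is within $\eta$ of

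$$c+\sum_{j\in J\setminus I}(x'_j-z_j)Y_j+y.$$

This point is within $\eta+d+3d\le5d$ of the centre of the cube, so such a choice exists. ∎

We now fix the parameters. For integers $\ell\ge1$, and a constant $a=a(d)\ge1$ chosen below, let

$$L=n^4,\qquad\gamma=\frac1{dL},\qquad\eta=\frac{\gamma}{2d},\qquad q_\ell=\tfrac12e^{-\ell-d},\qquad N_\ell=\frac{ak\,e^\ell}{\ell^3}.$$

For $\theta\in Z^d$ with $k\le\|\theta\|\le L$, let

$$J(\theta,\ell)=\{j:|\theta\cdot X_j|\le\ell\}.$$

Call the pair $(\theta,\ell)$ *crowded* if $|J(\theta,\ell)|\ge N_\ell$. This requires $N_\ell\le n$, and so $\ell\le2\log n\le k$ for large $n$. We consider only such $\ell$.

Let $i$ be the first index with $|\theta_i|=\|\theta\|$. Let $T=T_{\theta,\ell}$ be the linear map that replaces the $i$th coordinate of a vector $v$ by $\theta\cdot v/\ell$. Then $TX_j\in[-1,1]^d$ for $j\in J(\theta,\ell)$. Also, since $\ell\le\|\theta\|$,

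$$\text{(3.2)}\qquad|\det T|=\|\theta\|/\ell,\qquad\|T^{-1}v\|\le d\|v\|.$$

**LEMMA 3.3.** *If $a$ is large enough, the following holds with probability at least $1-\exp(-n^{1/4})$. For every crowded pair $(\theta,\ell)$ we have $\|\theta\|<L$, and $J(\theta,\ell)$ contains at least $2d/q_\ell$ disjoint blocks on each of which the vectors $TX_j$ are $\eta$-covering.*

PROOF. Fix $\theta$ and $\ell\le2\log n$. Write $J=J(\theta,\ell)$ and $\pi_j=\Pr(j\in J)$, and let

$$J'=\{j\in J:\pi_j\ge N_\ell/(20n)\}.$$

The size of $J\setminus J'$ is a sum of independent indicators with mean at most $N_\ell/20$. Hence

$$\text{(3.3)}\qquad\Pr(|J\setminus J'|\ge N_\ell/2)\le(e/10)^{N_\ell/2}\le e^{-N_\ell/2}.$$

Outside this event, a crowded pair has $|J'|\ge N_\ell/2$. If $\|\theta\|=L$, then $\pi_j\le2\phi\ell/L<N_\ell/(20n)$ for all $j$. In that case $J'$ is empty, and so the pair is not crowded.

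Now condition on the set $J$, and suppose $|J'|\ge N_\ell/2$. The vectors $TX_j$, $j\in J'$, remain independent. By (3.2) and $\phi n=k^3$, their densities are at most

$$\frac{\phi\ell}{\pi_j\|\theta\|}\le\frac{20\phi n\ell}{N_\ell k}=\frac{20k}{a}\,\ell^4e^{-\ell}.$$

Let $M$ be the larger of this number and 1. Taking indices in increasing order, form $g=\lceil2d/q_\ell\rceil\le5de^{\ell+d}$ disjoint blocks in $J'$, each of size

$$s=\Big\lfloor\frac{N_\ell}{2g}\Big\rfloor\ge\frac{ak}{20de^d\ell^3}.$$

The function $\ell^7e^{-\ell}$ is bounded. Moreover $s=\Omega(n^{1/3}/\log^3n)$, while $\log(1/\eta)=O(\log n)$. We can therefore choose $a=a(d)$ so that $s\ge C_0(M+\log(1/\eta))$ for all these $\ell$ and all large $n$. By Lemma 3.1, the probability that some block is not $\eta$-covering is at most $ge^{-s/100}$.

This bound and (3.3) are both $\exp(-\Omega(n^{1/3}/\log^3n))$. There are only $n^{O(1)}$ pairs $(\theta,\ell)$, and the lemma follows. ∎

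Assume the event of Lemma 3.3, which does not involve $b$. Given $b>0$, take $\bar x$ and $\bar\theta$ from Lemma 2.1 with $\epsilon=\gamma/3$. Put

$$\hat\theta=\bar\theta\,\min(1,L/\|\bar\theta\|),$$

and obtain $\theta\in Z^d$ by rounding the coordinates of $\hat\theta$ away from zero. Then

$$\text{(3.4)}\qquad k\le\|\theta\|\le L,\qquad\theta\cdot\chi=\|\theta\|_1,\qquad|\theta\cdot X_j-\hat\theta\cdot X_j|\le d\quad\text{for all }j.$$

We claim that no pair $(\theta,\ell)$ is crowded. Suppose one is, and let $J=J(\theta,\ell)$. Then $\|\theta\|<L$, so $\hat\theta=\bar\theta$. Lemma 2.1(b) and (3.4) give $\bar x_j\in[q_\ell,1-q_\ell]$ for $j\in J$.

We first round the variables outside $J$. Without changing $\sum_{j\notin J}\bar x_jX_j$, we can make all but at most $d$ of them integral. Round each remaining one up if $\theta\cdot X_j\ge0$, and down otherwise. The resulting values $z_j$ satisfy

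$$\|E\|\le d,\qquad\theta\cdot E\ge0,\qquad\text{where }E=\sum_{j\notin J}(z_j-\bar x_j)X_j .$$

Put $\gamma_0=\theta\cdot E/\|\theta\|_1\in[0,d]$ and

$$y=T\big((\gamma_0+\gamma)\chi-E\big).$$

By (3.4), the $i$th coordinate of $y$ is $\gamma\|\theta\|_1/\ell\le1$. The others have modulus at most $2d+1\le3d$. Apply Lemma 3.2 to the vectors $TX_j$, $j\in J$, with this target. Using (3.2), we obtain $z\in\{0,1\}^n$ with

$$\Big\|\sum_{j=1}^n(z_j-\bar x_j)X_j-(\gamma_0+\gamma)\chi\Big\|\le d\eta=\gamma/2.$$

Thus $Wz\le W\bar x\le b$ and $p\cdot z\ge p\cdot\bar x+\gamma/2>v_{\rm IP}$. This is impossible, and the claim is proved.

Finally, for real $r$,

$$h\Big(\frac1{1+e^{-r}}\Big)=\log(1+e^{-|r|})+\frac{|r|}{1+e^{|r|}}\le(1+|r|)e^{-|r|}.$$

The right side decreases in $|r|$, and $|\bar\theta\cdot X_j|\ge|\hat\theta\cdot X_j|$. So if $\ell$ is the least positive integer with $j\in J(\theta,\ell)$, then (3.4) gives $h(\bar x_j)\le(\ell+d+1)e^{d+1-\ell}$. By the claim, $|J(\theta,\ell)|<N_\ell$ for every $\ell\ge1$. Hence

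$$H(\bar x)\le\sum_{\ell\ge1}N_\ell(\ell+d+1)e^{d+1-\ell}=ake^{d+1}\sum_{\ell\ge1}\frac{\ell+d+1}{\ell^3}=O(k).$$

Theorem 1.1 now follows from Lemma 2.1(d). ∎

## 4. Proof of Theorem 1.2.

Assume (2.2) and the conclusion of Theorem 1.1. Both parts use the convexity of $P(b)$.

(a) Take optima of IP and LP that differ in MAXCH coordinates. Their midpoint lies in $P(b)$, and by (2.2) at least $\mathrm{MAXCH}-m$ of its coordinates equal $1/2$. Hence $(\mathrm{MAXCH}-m)\log2\le a_1k$.

(b) Consider an economical tree with more than one node, and let $D$ be the number of internal nodes both of whose children are leaves. The depth is at most $n$, so the tree has at most $2nD+1$ nodes.

At each of these $D$ nodes choose an optimal vertex of the relaxation. It lies in $P(b)$ and has at most $m$ fractional coordinates. Rounding it down respects the fixings at the node. Any two of the nodes fix some variable differently, so the $D$ rounded vectors are distinct.

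Let $x$ be the average of the chosen vertices and $z$ the average of their roundings. Then $x\in P(b)$ and $\|x-z\|_1\le m$. The uniform distribution on the rounded vectors has entropy $\log D$ and marginals $z_j$, so subadditivity of entropy gives $\log D\le H(z)$.

Concavity and symmetry of $h$ imply $|h(s)-h(t)|\le h(|s-t|)$. With Jensen's inequality this gives

$$\log D\le H(x)+n\,h(m/n)\le a_1k+m\log(en).$$

Since $k\ge n^{1/3}$, the result follows. ∎

## 5. Proofs of Theorems 1.3 and 1.4.

Here $m=1$, so LP is solved by taking items in decreasing order of the ratio $p_j/w_j$. These ratios are distinct with probability 1. Both bounds on trees use the following form of Jeroslow's argument [12].

**LEMMA 5.1.** *Let $z\in\{0,1\}^n$, let $G$ be a set of $2\kappa+1$ indices, and let $0<\rho<1$. Consider the vectors $x$ that agree with $z$ outside $G$ and have, on $G$, exactly $\kappa$ ones, $\kappa$ zeros and one entry $\rho$. If all of them are feasible for LP and satisfy $p\cdot x>v_{\rm IP}$, then every branch-and-bound tree has at least $2^\kappa$ leaves.*

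PROOF. Walk down from the root, following $z$ at variables outside $G$ and tossing a fair coin at variables in $G$. While at most $\kappa$ variables of $G$ have been fixed, one of the vectors $x$ satisfies all the fixings, so the current node is not a leaf. Each leaf is therefore reached with probability at most $2^{-\kappa}$. ∎

PROOF OF THEOREM 1.3. Let $\mu=(1-\alpha)/\alpha$, and write

$$w_j=\alpha(1+\lambda s_j),\qquad p_j=1-\lambda t_j,$$

so that $(s_j,t_j)$ is uniform on $[0,\mu]\times[0,1]$. Choose $c=c(\alpha)>0$ with $4c\le\mu$ and $2c^3/\mu+4c\le1/8$, and put

$$\delta=c(n\lambda)^{-1/3},\qquad\kappa=\Big\lfloor\frac{n\delta^2}{2\mu}\Big\rfloor,\qquad b=\alpha\big(\kappa+\tfrac12\big).$$

Then $\delta\le c\le1/32$, and $\kappa=\Theta(k)$ with constants depending on $\alpha$. Also

$$\text{(5.1)}\qquad4\lambda\delta(\kappa+1)\le1/8.$$

With probability $1-e^{-\Omega(\kappa)}$, the points $(s_j,t_j)$ satisfy the following:

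(i) fewer than $\kappa$ have $s+t\le0.9\delta$;

(ii) at least $2\kappa+1$ have $s+t\le2\delta$;

(iii) at least $\kappa/20$ lie in each of the squares

$$R_1=[0,0.2\delta]\times[0.4\delta,0.6\delta],\qquad R_2=(3\delta,3.2\delta]\times[0,0.2\delta].$$

Indeed, these counts are binomial, with means asymptotic to $0.81\kappa$, $4\kappa$ and $0.08\kappa$ respectively.

No $\kappa+1$ items fit in the knapsack, so $v_{\rm IP}\le\kappa$. Let $G$ consist of $2\kappa+1$ of the items in (ii), and take $z=0$ and $\rho=1/4$ in Lemma 5.1. By (5.1), each vector considered there has weight at most $\alpha(\kappa+3/8)<b$ and profit at least $\kappa+1/8$. This proves the assertions about the gap and the trees.

Let $S$ be the set of the $\kappa$ items of largest ratio. For $0<y<1$,

$$p_j/w_j\ge(1-\lambda y)/\alpha\quad\Longleftrightarrow\quad t_j+(1-\lambda y)s_j\le y .$$

Taking $y=2\delta$ and using (ii), we see that all items of $S$ have $s+t\le3\delta$. Taking $y=0.8\delta$ and using (i), we see that $S$ contains all items with $s+t\le0.8\delta$. Thus $S$ contains the items in $R_1$ and none of those in $R_2$.

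By (5.1), any $\kappa$ items with $s+t\le4\delta$ fit in the knapsack. In particular, the LP optimum equals 1 on $S$. Moreover, we may exchange $\lceil\kappa/20\rceil$ items of $S$ in $R_1$ for as many in $R_2$. Each exchange gains at least $0.2\lambda\delta$, so

$$v_{\rm IP}\ge\sum_{j\in S}p_j+\kappa\lambda\delta/100 .$$

Suppose an integer optimum omits $r$ items of $S$. It then contains at most $r$ items outside $S$. The omitted items have profit at least $1-3\lambda\delta$, and all items have profit at most 1. Hence $v_{\rm IP}\le\sum_{j\in S}p_j+3r\lambda\delta$, and so $\mathrm{MAXCH}\ge r\ge\kappa/300$. ∎

PROOF OF THEOREM 1.4. We multiply all the data by 4. The capacity becomes $b=n/2$, and we must exhibit a gap of $1/8$. Each item is of one of two types, with probability $1/2$ each.

- A *rich* item has $(w,p)$ uniform on $[0,1]\times[3,4]$.
- An *ordinary* item has $w=1+s$ and $p=(1+t)w$, where $(s,t)$ is uniform on the region $|t|\le1/10$, $|s|\le t^2$.

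The map $(s,t)\mapsto(w,p)$ has Jacobian $w\ge0.99$, so the density is bounded.

Let $\delta=cn^{-1/6}$, where $c>0$ is a small constant chosen below. Let $\mathcal E$ be the event that the LP optimum has a fractional item $f$, that $f$ is ordinary with $t_f\in[\delta,2\delta]$, and that the capacity $\rho$ occupied by $f$ lies in $[1/4,1/3]$.

We first show that $\Pr(\mathcal E)$ is bounded away from 0. Let $N$ be the number of rich items and $Z$ their total weight. Let $U(y)$ be the total weight of the ordinary items with $t>y$. Rich items have the largest ratios, so $\mathcal E$ occurs if $Z$ lies in one of the disjoint intervals

$$\text{(5.2)}\qquad\big[\,b-U(t_j)-\tfrac13,\ b-U(t_j)-\tfrac14\,\big],\qquad j\text{ ordinary},\ t_j\in[\delta,2\delta].$$

The density of $t$ is proportional to $t^2$. So, with probability tending to 1, there are $\Theta(\sqrt n)$ such intervals, $U(0)-U(2\delta)=O(\sqrt n)$, and $N\ge n/3$.

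The quantity $N/2+U(0)$ is a sum of $n$ independent bounded variables and has mean $b$. By Chebyshev's inequality, with probability at least $1/2$ the preceding estimates hold and all the intervals (5.2) lie within $O(\sqrt n)$ of $N/2$.

Condition on such an outcome of the types and the ordinary items. Then $Z$ is a sum of $N$ independent uniform $[0,1]$ variables. Its standardised density converges uniformly to the normal density [10, §XV.5], so its density is $\Omega(n^{-1/2})$ on the intervals (5.2). Their total length is $\Omega(\sqrt n)$. Hence $\Pr(\mathcal E)=\Omega(1)$ for each fixed $c$.

Next, there are absolute constants $c_1,C_1>0$ such that the following holds with probability tending to 1, where $\kappa=\lceil c_1n\delta^4\rceil=\Theta(n^{1/3})$.

(5.3) For every interval $I\subseteq[0.9\delta,3\delta]$ of length $\delta^2/4$, at most $C_1n\delta^4$ ordinary items have $t\in I$. At least $\kappa$ of them have $s\ge\delta^2/2$, and at least $\kappa$ have $s\le-\delta^2/2$.

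To see this, apply the Chernoff bounds to a grid of $O(1/\delta)$ intervals of length $\delta^2/10$. On each of them the three counts have means of order $n\delta^4$, with absolute constants. Since $n\delta^6=c^6$, we may fix $c$ so small that, for large $n$,

$$\text{(5.4)}\qquad1440\,C_1n\delta^6\le1/8,\qquad9(2\kappa+1)\delta^2\le1/50.$$

Assume $\mathcal E$ and (5.3). The optimal dual price is $u=1+t_f\in[1,1.1]$. The reduced cost $r_j=p_j-uw_j$ equals $(t_j-t_f)w_j$ for an ordinary item and is at least $1.9$ for a rich one. Let $z^0$ be the LP optimum rounded down. For every $x\in[0,1]^n$,

$$\text{(5.5)}\qquad v_{\rm LP}-p\cdot x=u(b-w\cdot x)+\sum_j|r_j|\,|x_j-z^0_j| .$$

At $x=z^0$ this equals $u\rho<1.9$. So an integer optimum $z$ differs from $z^0$ on a set $F$ of ordinary items only. Its slack has the form $\rho-\nu+\sum_{j\in F}\pm s_j$ with $\nu$ an integer. The slack is nonnegative and $|\rho-\nu|\ge\rho$, so the slack is at least $\rho-\sum_{j\in F}|s_j|$. Therefore

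$$\text{(5.6)}\qquad v_{\rm LP}-v_{\rm IP}\ge u\rho-\sum_{j\in F}g_j,\qquad\text{where } g_j=u|s_j|-|r_j| .$$

If $g_j>0$, then $|t_j-t_f|\le2t_j^2\le|t_j|/5$. This gives $|t_j|\le3\delta$, and hence $|t_j-t_f|\le18\delta^2$ and $g_j\le10\delta^2$. By (5.3) there are at most $144C_1n\delta^4$ such items. Now (5.4) and (5.6) show that the gap is at least $1/4-1/8=1/8$.

By (5.3), we can choose $\kappa$ items with $t_f<t<t_f+\delta^2/4$ and $s\le-\delta^2/2$. We can also choose $\kappa$ items with $t_f-\delta^2/4<t<t_f$ and $s\ge\delta^2/2$. Remove the first group from $z^0$ and insert the second. The weight rises by at least $\kappa\delta^2$ and by at most $18\kappa\delta^2<\rho$, so the new solution is feasible. By (5.5),

$$v_{\rm LP}-v_{\rm IP}\le u(\rho-\kappa\delta^2)+2\kappa(1.01)\delta^2/4\le u\rho-\kappa\delta^2/3 .$$

Comparing with (5.6), where every $g_j\le10\delta^2$, we obtain $\mathrm{MAXCH}\ge|F|\ge\kappa/30$.

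Finally, apply Lemma 5.1 to $z^0$, with $G$ consisting of these $2\kappa$ items and $f$, and with fractional entry $\rho-1/50$. Each vector $x$ considered there has slack

$$\tfrac1{50}-\sum_{j\in G}(x_j-z^0_j)s_j,$$

which lies in $[0,1/25]$ by (5.4). So $x$ is feasible, and (5.5) gives

$$v_{\rm LP}-p\cdot x\le1.1/25+(2\kappa+1)\delta^2<1/8.$$

Thus $p\cdot x>v_{\rm IP}$, and every tree has at least $2^\kappa$ leaves. ∎

## Appendix.

We prove Lemma 3.1 by following the volume of the set of well approximated points as the vectors arrive, as Lueker [15] did in one dimension. To show that this volume grows, we adapt an idea that Erdős and Heilbronn [9] and Olson [17] used for subset sums modulo a prime: if many translations barely move a set, then their short sums barely move it either. The extra difficulty here is to keep these sums inside a bounded region.

We use the following theorem of Macbeath [16], which is also a case of Kneser's theorem [13]. If $E,E'$ are nonempty open subsets of a torus $R^d/\Lambda$ of volume $\Delta$, then

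$$\text{(A1)}\qquad\operatorname{Vol}(E+E')\ge\min(\Delta,\ \operatorname{Vol}E+\operatorname{Vol}E').$$

Let $Q=[-6d^2,6d^2]^d$. For a set $E$, the notation $tE$ means its dilation by the factor $t$. The positive constants $c_2,c_3,C_2$ below depend only on $d$.

**LEMMA A.1.** *Let $B=-B$ be an open subset of $(-1,1)^d$ with $\operatorname{Vol}B\ge V>0$, and let $t\ge1$ be an integer. There is a measurable set $D\subseteq2Q$ such that*

(a) *each point of $D$ is a sum of at most $4dt$ members of $B$, with all partial sums in $3Q$;*

(b) $\operatorname{Vol}D\ge c_2\min(1,tV)$;

(c) *$\operatorname{Vol}(2Q\setminus D)=0$ if $tV\ge C_2$.*

PROOF. Choose $f_1,\dots,f_d\in B$ whose determinant has modulus $\Delta$ at least half the supremum over all such choices. Let $\Lambda$ be the lattice they generate, and let

$$F=\Big\{\sum_i\tau_if_i:|\tau_i|\le\tfrac12\Big\}.$$

By Cramer's rule $B\subseteq4F$, so $B$ is covered by $4^d$ translates of $F$. The image of $B$ in $R^d/\Lambda$ therefore has volume at least $4^{-d}V$. In particular $\Delta\ge4^{-d}V$.

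Let $U$ be the set of points congruent modulo $\Lambda$ to a sum of $t$ members of $B$. Repeated use of (A1) gives

$$\text{(A2)}\qquad\operatorname{Vol}(U\cap F)\ge\min(\Delta,4^{-d}tV).$$

Put $D=U\cap tF\cap2Q$.

To prove (a), let $y\in D$ be congruent to $v_1+\dots+v_t$, where $v_i\in B$. Choose $y_i\in(i/t)y+F$ congruent to $v_1+\dots+v_i$, with $y_0=0$ and $y_t=y$. The vector $y_i-y_{i-1}-v_i$ lies in $\Lambda$. Its coordinates in the basis $f_1,\dots,f_d$ have modulus at most $\frac12+1+2$, and hence at most 3. We can thus pass from $y_{i-1}$ to $y_i$ by one step $v_i$ and at most $3d$ steps $\pm f_l$. Every point visited has norm at most $12d^2+d/2+3d+1\le18d^2$, as required.

If $4^{-d}tV\le\Delta$, then (b) follows from (A2), because $U\cap F\subseteq D$. Otherwise $U$ has full measure, so $D$ agrees with $tF\cap2Q$ up to a null set. The singular values $\sigma_i$ of the matrix $(f_1,\dots,f_d)$ are at most $d$ and have product $\Delta$. The set $tF\cap2Q$ contains an ellipsoid with semiaxes $\frac12\min(t\sigma_i,d)$, and

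$$\prod_i\min(t\sigma_i,d)\ge\min(1,t\Delta).$$

Indeed, either all the factors equal $d$, or one equals $t\sigma_i$ and each of the others is at least its own singular value. This proves (b).

Finally, $\Delta\le d^d$ and $\min_i\sigma_i\ge4^{-d}V/d^{d-1}$. So if $tV$ exceeds a suitable constant, then $U$ has full measure and $tF\supseteq2Q$. This proves (c). ∎

For a bounded measurable set $A$, define

$$\partial(v)=\operatorname{Vol}\{x:\ x\text{ and }x+v\text{ lie in }4Q,\text{ and exactly one of them lies in }A\}.$$

This function is even. It is also continuous, being a sum of two convolutions of indicators of bounded sets.

**LEMMA A.2.** *Suppose that $\operatorname{Vol}(A\cap Q)\ge\omega>0$, and that every translate of $Q$ meets $A$ in volume at most $\min(2\omega,\frac34\operatorname{Vol}Q)$. Then for $0<V\le1$ the set*

$$B=\{v\in(-1,1)^d:\partial(v)<c_3\min(\omega,V)\}$$

*has volume less than $V$.*

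PROOF. Suppose not. Apply Lemma A.1 to $B$, with $t$ to be chosen, and let

$$\psi(y)=\operatorname{Vol}\{x\in A\cap Q:x+y\notin A\}.$$

Let $y\in D$, and let $x$ be counted by $\psi(y)$. The path from $x$ to $x+y$ given by Lemma A.1(a) stays in $4Q$ and leaves $A$ at some step. Summing over the steps, we find

$$\text{(A3)}\qquad\psi(y)\le4dt\,c_3\min(\omega,V),\qquad y\in D.$$

Let $\omega_0=c_2/(4\cdot3^d)$.

*Case 1.* $\omega\le\omega_0$. Take $t=\lceil\omega/(\omega_0V)\rceil$, so that $\operatorname{Vol}D\ge4\cdot3^d\omega$. For $x\in Q$, the set $x+D$ lies in $3Q$, which meets $A$ in volume at most $2\cdot3^d\omega$. So at least half of $x+D$ lies outside $A$, and the mean of $\psi$ over $D$ is at least $\omega/2$. But the right side of (A3) is at most $4dc_3(1+1/\omega_0)\omega$.

*Case 2.* $\omega>\omega_0$. Take $t=\lceil C_2/V\rceil$, so that $D$ is almost all of $2Q$. Then

$$\int_D\psi\ge\operatorname{Vol}(A\cap Q)\operatorname{Vol}(Q\setminus A)\ge\tfrac14\omega_0\operatorname{Vol}Q,$$

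and the mean of $\psi$ over $D$ is at least $\omega_0/2^{d+2}$. But the right side of (A3) is at most $4dc_3(C_2+1)$.

For small enough $c_3$, each case is a contradiction. ∎

PROOF OF LEMMA 3.1. Let $V=1/(2M)$ and $s'=\lfloor s/2\rfloor$. Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent also of the $Y_i$. Define

$$A_0=[-\eta/2,\eta/2]^d,\qquad A_i=A_{i-1}\cup(A_{i-1}+\epsilon_iY_i),\quad 1\le i\le s'.$$

Since $\{0,-Y\}$ is a translate of $\{0,Y\}$, the set $A_i$ is a translate of the $\eta/2$-neighbourhood of the subset sums of $Y_1,\dots,Y_i$. Let $\omega(A)$ be the largest volume in which a translate of $Q$ meets $A$. We first show that

$$\text{(A4)}\qquad\Pr\big(\omega(A_{s'})<\tfrac34\operatorname{Vol}Q\big)\le e^{-s'/32}.$$

Divide the process into stages. At the start of a stage, record the current value $\omega$ of $\omega(A_i)$ and a translate $x_0+Q$ attaining it. The stage ends as soon as $\omega(A_i)\ge\min(2\omega,\frac34\operatorname{Vol}Q)$. A step of the stage is a *success* if it increases the volume of the set inside $x_0+4Q$ by at least $\frac12c_3\min(\omega,V)$. Once $\frac34\operatorname{Vol}Q$ has been reached, no new stage starts and all later steps count as successes.

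Before each step $i$ of a stage, Lemma A.2 applies to $A=A_{i-1}-x_0$. So, given the past, $\partial(Y_i)\ge c_3\min(\omega,V)$ with probability at least $1-MV=1/2$. Also

$$\partial(v)\le\operatorname{Vol}\big(((A+v)\setminus A)\cap4Q\big)+\operatorname{Vol}\big(((A-v)\setminus A)\cap4Q\big),$$

so at least one of the two signs then gives a success. Each step is therefore a success with conditional probability at least $1/4$. It follows that there are more than $s'/8$ successes, except with probability at most $e^{-s'/32}$.

Until the last step of a stage, the volume inside $x_0+4Q$ is at most $2\cdot4^d\omega$. A stage thus contains $O(1+\omega/V)$ successes. The recorded values $\omega$ begin at $\eta^d$, at least double from one stage to the next, and stay below $\operatorname{Vol}Q$. All the stages together therefore contain $O(\log(1/\eta)+M)$ successes. For large $C_0$ this is less than $s'/8$, which proves (A4).

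Run the same process on $Y_{s'+1},\dots,Y_{2s'}$. With probability at least $1-2e^{-s'/32}\ge1-e^{-s/100}$, the two final sets have translates $A$ and $A'$ that each fill at least three quarters of $Q$. If $\|y\|\le5d$, then

$$\operatorname{Vol}(Q\cap(y-Q))\ge\Big(1-\frac5{12d}\Big)^d\operatorname{Vol}Q>\tfrac12\operatorname{Vol}Q.$$

Each of $A$ and $y-A'$ misses a part of this intersection of volume at most $\frac14\operatorname{Vol}Q$, so the two sets meet. Hence $A+A'\supseteq[-5d,5d]^d$. But $A+A'$ is a translate of the $\eta$-neighbourhood of the subset sums of $Y_1,\dots,Y_{2s'}$, and so the family is $\eta$-covering. ∎
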